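# Threshold Circuits via Sparse Parity Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many binary gates are needed to tell whether at least $k$ out of $n$ bits are ones? For $k=2$, the answer is $2n+o(n)$. For fixed $k\ge4$, the best known upper bound is $(4.5-2^{2-\lceil\log_2k\rceil})n+o(n)$, and its coefficient tends to $4.5$ as $k$ grows. The best known lower bound for fixed $k$ is $2n+O(1)$ and dates back to 1977.

We improve both bounds, over the full binary basis. We show that $3n+o(n)$ gates suffice for every $k=o(\log n)$, and in particular for every fixed $k$. We also show that $4n+o(n)$ gates suffice for $k\le n/\log^Cn$, where $C$ is an absolute constant. In the other direction, $(19/9-o(1))n$ gates are necessary when $k\to\infty$ and $k=o(n)$, and the coefficient exceeds $2$ for every fixed $k\ge126$.

## 1 Boolean Circuits

### 1.1 Circuit Size of Threshold Functions

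A *circuit* is a directed acyclic graph whose nodes are input variables and *gates*. Each gate applies an arbitrary binary Boolean operation to two earlier nodes. We write $\operatorname{size}(f)$ for the least number of gates needed to compute $f$. The *weight* $|x|$ of a bit string is its number of ones, and logarithms are binary. The *threshold function* is
$$\mathrm{THR}_n^k(x_1,\dots,x_n)=[x_1+\dots+x_n\ge k].$$
Like every symmetric function, it has a circuit of size $4.5n+o(n)$ [4].

Kulikov, Pechenev, and Slezkin [8] proved two general upper bounds for symmetric functions. The first concerns counting modulo 3. It cannot be improved, since Chukhin, Golovnev, Kojevnikov, and Kulikov [3] have recently shown it to be exact. The second is
$$\operatorname{size}(\mathrm{THR}_n^k)\le\bigl(4.5-2^{2-\lceil\log k\rceil}\bigr)n+o(n)\quad\text{for }4\le k=O(1).\tag{1}$$
Sergeev's 2026 survey [13] lists the coefficient in (1) for constant $k\ge4$, and the coefficient $4.5$ for general $k$. It also lists $2n+\Theta(\sqrt n)$ for $k=2$ and the upper bound $3n+O(\log n)$ for $k=3$. The general lower bound recorded there is due to Stockmeyer [15]:
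$$\operatorname{size}(\mathrm{THR}_n^k)\ge2n+\min\{k-2,\,n-k-1\}-3.\tag{2}$$

### 1.2 New Results

All hidden constants below are independent of $k$.

- **Small thresholds** (Theorem 3). For an absolute constant $\varepsilon>0$ and all $3\le k\le n$,
$$\operatorname{size}(\mathrm{THR}_n^k)\le3n+O(n^{1-\varepsilon/k}).$$
This is $3n+o(n)$ for $k=o(\log n)$, so it improves (1) for every fixed $k\ge4$.

- **Larger thresholds** (Theorem 4). For an absolute constant $C$ and all $k\le n/\log^Cn$,
$$\operatorname{size}(\mathrm{THR}_n^k)\le4n+o(n).$$

- **A lower bound** (Theorem 5). For $12\le k\le n/2$,
$$\operatorname{size}(\mathrm{THR}_n^k)\ge\frac{19n-16k-16}{9+10/\lfloor k/6\rfloor}.$$
This improves the leading coefficient in (2) whenever $126\le k=o(n)$.

The table compares the coefficients of $n$ in the upper bounds.

| threshold | known | new |
|---|---|---|
| $k=4$ | 3.5 | 3 |
| $5\le k\le8$ | 4 | 3 |
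| $9\le k\le16$ | 4.25 | 3 |
| $k\to\infty$, $k=o(\log n)$ | 4.5 | 3 |
| $k\to\infty$, $k\le n/\log^Cn$ | 4.5 | 4 |

The circuits behind (1) add up the input bits. The new circuits work in two different steps:

1. cut the input into words, and compute the disjunction of each word together with a few parity checks;
2. accept if at least $k$ words are nonzero, and otherwise recover the nonzero words from the checks and count their ones.

The disjunctions cost one gate per input and the checks cost two or three. In the ranges above, the second step costs $o(n)$.

### 1.3 Related Work

Arranging the inputs in a table and taking disjunctions of its rows comes from Dunne's circuit for $\mathrm{THR}^2_n$ [5]. That the parity checks of a Hamming code cost about $2n$ gates is classical, with the lower bound due to Chashkin (see [13]). Fan, Li, and Yang [6] used graphs of large girth to build hash functions with $2n+o(n)$ gates (see also [2]), and Lemma 1 is the same device. Lemma 2 and its decoder are standard in the theory of sparse codes [7, 9, 14]. The new point in our upper bounds is to combine these tools into a circuit that is correct on inputs of every weight and has a negligible decoding cost.

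The lower bound uses ideas of Paul [10], Stockmeyer [15], and Blum [1]: count the branching nodes, and control a gate through a variable that reaches the output only via that gate. It also uses Schnorr's arguments based on subfunctions and on degree [12]. The additional difficulty for small $k$ is that setting $k$ variables to one makes the function constant. We therefore control only a few gates at a time.

## 2 Parity Checks: Overview and Building Blocks

All matrices are over $\mathbb F_2$. Given $N\le n$, let $w=\lceil n/N\rceil$. Pad the input with zeros and write it as an $N\times w$ matrix $X$. Note that $Nw\le n+N$. The rows of $X$ are called *words*, and the disjunction of a word is its *flag*. All flags can be computed with at most $Nw$ gates.

Let $H$ be a matrix with $N$ columns. We call its rows *checks*. If each column has at most $a$ ones, then $HX$ can be computed with at most $aNw$ gates. We need such matrices with few checks, for $a=2$ and $a=3$.

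**Lemma 1.** For all $N\ge1$ and $k\ge3$, there is a matrix with $N$ columns, at most $8N^{1-1/k}$ checks, and two ones per column, in which every set of fewer than $k$ columns is linearly independent.

*Proof.* We take the incidence matrix of a graph with $N$ edges and no cycle shorter than $k$. A nonempty set of fewer than $k$ edges is then a forest. It has a leaf, so the corresponding columns have a nonzero sum.

Let $d=\lfloor N^{1/k}\rfloor$. If $d=1$, take a matching, which has $2N\le4N^{1-1/k}$ vertices. Otherwise, start with
$$d^{k-1}+\lceil2N/d\rceil\le4N/d\le8N^{1-1/k}$$
isolated vertices. While possible, join two vertices that have degree less than $d$ and are at distance at least $k-1$. This creates no cycle shorter than $k$.

At the end, all vertices of degree less than $d$ lie in one ball of radius $k-2$. Such a ball has at most $1+d+\dots+d^{k-2}\le d^{k-1}$ vertices. Hence at least $2N/d$ vertices have degree $d$, and there are at least $N$ edges. Keep $N$ of them. ∎

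Call a column *exposed* in a set $S$ of columns if some check has a one in this column and zeros in all other columns of $S$.

**Lemma 2.** For all $1\le K\le N$, there is a matrix with $N$ columns, $m=\lceil64N^{4/5}K^{1/5}\rceil$ checks, and at most three ones per column, in which every set $S$ of at most $K$ columns has at least $|S|/6$ exposed columns. In particular, every such set is linearly independent.

*Proof.* For each column, draw three checks uniformly and independently, and put ones in the checks drawn. Consider the $3t$ draws of a fixed set of $t\le K$ columns. Given the earlier draws, each repeats one of them with probability at most $3t/m\le1$. So the probability that some nonempty set of $t\le K$ columns has at least $5t/4$ repeats is at most
$$\sum_{t=1}^K\Bigl(\frac{eN}t\Bigr)^t2^{3t}\Bigl(\frac{3t}m\Bigr)^{5t/4}\le\sum_{t=1}^K\Bigl(\frac{8e\cdot3^{5/4}}{64^{5/4}}\Bigr)^t<\sum_{t\ge1}2^{-t}=1.$$
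Fix an outcome with no such set. The draws of any $t\le K$ columns cover at least $7t/4$ checks. If $u$ of these are drawn exactly once, then $u+2(7t/4-u)\le3t$, so $u\ge t/2$. These $u$ checks expose at least $t/6$ columns. Finally, a set with an exposed column has a nonzero sum, which gives linear independence. ∎

## 3 New Circuits

We use two known facts. First, every symmetric function of $t$ bits has a circuit of size $O(t)$ [4]. Second, if a multitape Turing machine runs in time $T$ on all inputs of a given length, then a circuit with $O(T\log T)$ gates simulates it on those inputs (Pippenger and Fischer [11]).

### 3.1 Small Thresholds

**Theorem 3.** There is an absolute constant $\varepsilon>0$ such that, for all $3\le k\le n$,
$$\operatorname{size}(\mathrm{THR}_n^k)\le3n+O(n^{1-\varepsilon/k}).$$

*Proof.* We will have $\varepsilon\le1$. If $k>\log n$, then $n^{1-\varepsilon/k}\ge n/2$ and the linear bound for symmetric functions suffices. So assume that $k\le\log n$ and that $n$ is large. The number of words $N\ge k$ is chosen below.

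Let $G$ be the matrix from Lemma 1, with $m_1\le8N^{1-1/k}$ checks. Apply Lemma 2 with $8N$ columns and $K=2k$, and let $E$ consist of the first $m_1$ columns of the result. It has $m_2=O(N^{4/5}k^{1/5})$ checks. Put $H=EG$.

If $0<|z|<k$, then $0<|Gz|<2k$, and therefore $Hz\ne0$. Thus every set of fewer than $k$ columns of $H$ is linearly independent.

Let $A$ be the set of positions of the nonzero words, and let $H_A$ consist of the corresponding columns of $H$. The circuit has five blocks.

1. Compute the flags, which describe $A$. This takes at most $Nw$ gates.
2. Compute $GX$ and then $Y=E(GX)$. This takes at most $(2N+3m_1)w$ gates.
3. From the flags, compute the bit $[\,|A|\ge k\,]$ and a $k\times m_2$ matrix $R$. When $|A|<k$, we require $RH_A$ to be the $|A|\times|A|$ identity matrix followed by zero rows. Such an $R$ exists because the columns of $H_A$ are independent. Gaussian elimination finds it from $H$ and the flags in time polynomial in $N$. With $H$ hardwired, this block has $O(N^c)$ gates for an absolute constant $c\ge1$.
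4. Compute $RY$. This takes at most $2km_2w$ gates.
5. Accept if $|A|\ge k$ or if $RY$ has at least $k$ ones. This takes $O(kw)$ gates.

If $|A|\ge k$, the input has at least $k$ ones. If $|A|<k$, then $RY$ consists of the nonzero words of $X$ followed by zero rows, so it has as many ones as the input. Hence the circuit is correct. Its size is at most
$$3Nw+O\bigl((N^{-1/k}+k^{6/5}N^{-1/5})\,Nw+N^c\bigr).$$

Choose $N=\lceil n^{1/(2c)}\rceil$. Since $3\le k\le\log n$, we have
$$k^{6/5}N^{-1/5}=O(N^{-1/6})=O(N^{-1/(2k)}).$$
The size is therefore $3n+O(nN^{-1/(2k)}+\sqrt n)$, and we may take $\varepsilon=1/(4c)$. ∎

### 3.2 Larger Thresholds

A graph of average degree at least three has a cycle of logarithmic length. For larger $k$, we therefore use three ones per column. We also need a cheaper decoder.

**Theorem 4.** There is an absolute constant $c$ such that, for all $2\le k\le n$,
$$\operatorname{size}(\mathrm{THR}_n^k)\le4n+O(n^{5/6}k^{1/6}\log^cn).$$
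In particular, the size is at most $4n+o(n)$ for $k\le n/\log^{6c+1}n$.

*Proof.* Let $N=\lceil n^{5/6}k^{1/6}\rceil$, so that $k\le N\le n$. Let $E$ be the matrix from Lemma 2 with $K=k$. Its number of checks $m$ satisfies $m\ge k$ and
$$mw=O\bigl(n(k/N)^{1/5}\bigr)=O(N).$$
Compute the flags and $Y=EX$ with at most $4Nw\le4n+4N$ gates.

The rest of the circuit simulates the following algorithm. Its input consists of the flags, $Y$, and a hardwired description of $k$ and of the positions of ones in $E$. This is $O(N\log n)$ bits in total.

If at least $k$ flags are ones, the algorithm accepts. Otherwise, it maintains the set $S$ of positions of nonzero words that have not been recovered yet. The invariant is that row $j$ of $Y$ is the sum of the words $X_i$ with $i\in S$ and $E_{ji}=1$. While $S$ is nonempty, it performs a round:

1. List the pairs $(j,i)$ with $i\in S$ and $E_{ji}=1$. Sort them by $j$, and keep those whose $j$ appears only once.
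2. Attach row $j$ of $Y$ to each remaining pair. By the invariant, this row equals $X_i$. Sort by $i$ and keep one copy of each recovered word.
3. Add the weights of these words to a counter, and delete their positions from $S$.
4. For each word $X_i$ just recovered, list the at most three records $(j,X_i)$ with $E_{ji}=1$. Sort them by $j$ and add them to the corresponding rows of $Y$. This restores the invariant.

By Lemma 2, each round removes at least a sixth of $S$. After $O(\log n)$ rounds, the counter holds the weight of the input, and the algorithm compares it with $k$.

A round consists of a constant number of sorts and scans of sorted lists. The total length of the lists is $O(N\log n+(m+k)w)=O(N\log n)$ bits. Using merge sort, a multitape Turing machine runs the whole algorithm in time $N\log^{O(1)}n$. By [11], it can be simulated with $N\log^{O(1)}n$ gates. ∎

## 4 New Lower Bound

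**Theorem 5.** For all $12\le k\le n/2$,
$$\operatorname{size}(\mathrm{THR}_n^k)\ge\frac{19n-16k-16}{9+10/\lfloor k/6\rfloor}.$$

The proof cuts the circuit into small formulas. A degree argument shows that these formulas contain many nonlinear gates. Such gates can be used to make wires irrelevant. A circuit with about $2n$ gates has too few branching nodes to compensate for the lost wires.

### 4.1 Cutting a Circuit into Formulas

Fix an optimal circuit for $\mathrm{THR}_n^k$, let $s$ be its size, and put $b=\lfloor k/6\rfloor$. Fix a topological order $<$ on its nodes, and write $\deg v$ for the number of wires leaving $v$.

Every node has a path to the output, and every gate operation depends on both arguments. So, up to negations, each gate is an XOR or an AND. Each argument of an AND-type gate has a *controlling* value, which determines the value of the gate. By moving negations between gates, we may assume that every node is $0$ on the all-zero input.

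Declare the output and all nodes with $\deg v\ge2$ to be *roots*. Then scan the other gates in order. Make a gate a root if at least $b$ gates, itself included, reach it along paths containing no root chosen so far. These sets of gates are disjoint for different new roots. Hence at most $s/b$ roots have out-degree one.

The circuit now splits into formulas $\Phi_v$, one for each root $v$. The formula $\Phi_v$ consists of $v$ and the non-roots whose unique outgoing path first meets a root at $v$. If $v$ is a variable, its formula is just that variable. Each formula has at most $1+2(b-1)$ gates, and hence at most $2b$ leaves.

Each variable $x_i$ belongs to exactly one formula, whose root we denote by $r_i$. The other leaves of formulas are *occurrences* of earlier roots, and a root $v$ has $\deg v$ occurrences. Every path from $x_i$ to the output passes through $r_i$, and no root before $r_i$ depends on $x_i$. Renumber the variables so that $r_1\le\dots\le r_n$.

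We use the following standard observation.

**(A)** The function $[\alpha+\beta+\gamma\ge2]$ cannot be written as $\Gamma(V(\alpha,\beta),\gamma)$ with $V$ a single bit.

Indeed, fixing $\alpha$ and $\beta$ gives three different functions of $\gamma$.

If $r_i=r_j<r_n$ for some $i\ne j$, keep $x_i,x_j,x_n$ free and fix the other variables with exactly $k-2$ ones. This contradicts (A). At most $2b\le k$ variables have the root $r_n$, so
$$r_1<r_2<\dots<r_{n-k}<r_{n-k+1}.$$

Call $r_1,\dots,r_{n-k}$ and their formulas *private*. Call all other roots and their formulas *public*. The output is public. Let $F$ be the number of public roots and $L$ the sum of their out-degrees.

The last $k$ variables are the *padding*. Roots up to $r_{n-k}$ do not depend on the padding, and a private root $r_i$ depends only on $x_1,\dots,x_i$. Two more observations follow.

**(B)** If two assignments to $x_1,\dots,x_{n-k}$ have different weights, and the smaller weight is less than $k$, then their outputs differ for some padding.

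To see this, pad the lighter assignment to weight $k-1$.

**(C)** Let $i\le n-k$. If fewer than $k$ of $x_1,\dots,x_{i-1}$ are ones, then flipping $x_i$ flips $r_i$.

Otherwise, set $x_{i+1}=\dots=x_{n-k}=0$. Flipping $x_i$ then preserves the output for every padding, contrary to (B).

We apply (C) as follows. Take a set of at most $k$ non-padding variables, and set all other non-padding variables to zero. Going through the set in increasing order, we may *prescribe* for each of its indices $i$ either the value of $x_i$ or the value of $r_i$. These prescriptions determine the variables uniquely and independently of the padding.

We distinguish four kinds of indices $i\le n-k$, and use the same names for their roots:

- *irregular*, if $\deg r_i\ne2$;
- *inner*, if $\deg r_i=2$ and $r_i$ occurs in a private formula;
- *double*, if $\deg r_i=2$ and both occurrences are in the same public formula;
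- *plain*, if $\deg r_i=2$ and the occurrences are in two different public formulas.

Let $n_{\rm irr}$, $n_{\rm in}$, $n_{\rm dbl}$, $n_{\rm pl}$ be their numbers.

### 4.2 Inner Indices

Below, $e_i$ denotes a unit vector. A formula is *read-once* if each variable occurs in it once.

**Lemma 6.** Let $\theta$ be a function of $t\ge1$ variables computed by a read-once formula with arbitrary unary and binary operations. If $\theta(e_i)=\theta(0)$ for all $i$, then $\theta$ is constant on a subcube that contains $0$ and has dimension at least $t/2$.

*Proof.* Use induction on $t$. For $t=1$, the function is constant. For $t>1$, write $\theta=g(\theta_1,\theta_2)$, where $\theta_1$ and $\theta_2$ have disjoint variables. After negations, we may assume $\theta_1(0)=\theta_2(0)=g(0,0)=0$.

If $g(1,0)=1$, then $\theta_1$ vanishes on its unit vectors, so the induction hypothesis applies to it. Likewise, it applies to $\theta_2$ if $g(0,1)=1$. If both conditions hold, take the product of the two subcubes. If exactly one holds, take the corresponding subcube and leave all variables on the other side free. If neither holds, set the side with fewer variables to zero and leave the other side free. ∎

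**Lemma 7.** $n_{\rm in}\le4F$.

*Proof.* Suppose first that both occurrences of an inner root $r_i$ are in private formulas. Set $x_i=1$, prescribe $0$ for the roots of those formulas, and set the other non-padding variables to zero. For every padding, all roots except $r_i$ have the same values as for $x_1=\dots=x_{n-k}=0$. This contradicts (B). So every inner root has one private and one public occurrence.

It remains to rule out a set $S$ of five inner indices whose roots occur in the same public formula $\Phi_v$. Let $Q$ be the set of indices $\ell\notin S$ whose private formulas contain some $r_i$ with $i\in S$. Then $|S\cup Q|\le10\le k$. Fix a padding of weight $k-3$, and set the non-padding variables outside $S\cup Q$ to zero.

By (C), the vectors $y=(r_i)_{i\in S}$ and $z=(r_\ell)_{\ell\in Q}$ can be prescribed freely and determine the input. The roots indexed by $S$ occur only in $\Phi_v$ and in formulas of roots indexed by $S\cup Q$. Therefore *the output is determined by $z$ and the value of $v$*.

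Let $z^-$ be the part of $z$ that precedes $v$. When $z^-=0$, all roots before $v$, except those indexed by $S$, have fixed values. So in this case $v=\theta(y)$ for a read-once formula $\theta$. The input with $y=0$ and $z=0$ has weight $k-3$ and is rejected.

*Case 1: $\theta(e_i)=\theta(0)$ for all $i\in S$.* By Lemma 6, $\theta$ is constant on a subcube through $0$ with three free coordinates. Set $x_i=1$ for these three indices, and prescribe $0$ for all other roots indexed by $S\cup Q$. Then $z=0$ and $v=\theta(0)$, so the input is rejected. But its weight is at least $k$.

*Case 2: $\theta(e_i)\ne\theta(0)$ for some $i\in S$.* Let $r_\ell$ be the private root whose formula contains an occurrence of $r_i$. Set $x_i=1$, prescribe $r_\ell=0$, and set the other variables indexed by $S\cup Q$ to zero. This input has weight at most $k-1$. Among the roots before $v$, only $r_i$ differs from its value at $y=0$, $z=0$. Hence $y=e_i$ and $z^-=0$. Thus each of the two values of $v$ is attained by a rejected input with $z^-=0$.

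Now set $x_j=1$ for all $j\in S$ and prescribe $z^-=0$. This determines $v$. Prescribe the rest of $z$ as in the rejected input with the same value of $v$. The resulting input is rejected, but its weight is at least $k+2$. ∎

### 4.3 Plain and Double Indices

In each public formula $\Phi_v$, replace all occurrences of non-plain private roots by $0$ and propagate the constants. Call the result the *reduced formula* $\varphi_v$. Unless it is a constant, it consists of XOR-type and AND-type gates and possibly negated leaves of two kinds. *Plain leaves* are occurrences of plain roots, and each plain root appears at most once in $\varphi_v$. *Foreign leaves* are padding variables and occurrences of public roots. If $d_v$ is the number of foreign leaves of $\varphi_v$, then
$$\sum_vd_v\le L+k.\tag{3}$$
In this subsection, sums and products over $v$ range over public roots.

Define the *formal degree* $\delta$ to be $1$ at a plain leaf and $0$ at a foreign leaf or a constant. At an XOR-type gate, take the maximum over the two arguments. At an AND-type gate, take the sum.

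**Lemma 8.** $\sum_v\delta(\varphi_v)\ge n_{\rm pl}-k$.

*Proof.* Let $y$ range over assignments to the plain roots. Setting the foreign leaves of $\varphi_v$ to zero gives a polynomial $p_v(y)$ over $\mathbb F_2$ of degree at most $\delta(\varphi_v)$, with $p_v(0)=0$. Put $p=\prod_v(1+p_v)$. Then $p(0)=1$.

Suppose that $p(y)=1$. Set $x_i=y_i$ for plain $i$, and set all other variables to zero. We claim that $r_i=y_i$ for plain $i$ and that all other roots are zero. This follows by induction along the order:

- A private formula contains no occurrence of a plain root, so all occurrences in it are zero. Its root $r_i$ thus has the same value as when all variables except $x_i$ are zero. By (C), this value is $x_i$.
- A public root $v$ has the value $p_v(y)=0$.

In particular, the output is zero, so $|y|<k$.

Take $y$ of maximum weight with $p(y)=1$, and fix its ones. Then $p$ becomes the indicator of the zero vector on more than $n_{\rm pl}-k$ remaining variables. This indicator has full degree, whereas $\deg p\le\sum_v\delta(\varphi_v)$. ∎

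Call a subformula *clean* if it has no foreign leaves. Fix an assignment $y$ to the plain roots, and process each reduced formula from its leaves to its root. Whenever an AND-type gate has a clean argument whose value under $y$ is controlling, select the first such argument and *drop* all plain leaves of the other argument. Plain leaves that are never dropped are *kept*.

Induction on the formula gives two properties.

**(D)** A subformula that has a plain leaf still has an undropped plain leaf after its own gates are processed.

**(E)** If the kept leaves of $\varphi_v$ have the values given by $y$, then $\varphi_v$ does not depend on its dropped leaves, whatever the values of the foreign leaves.

For (E), note that a selected argument is clean. By induction, it retains its controlling value when its dropped leaves change.

Let $D(\varphi)$ be the expected number of leaves dropped within $\varphi$ when $y$ is uniformly random.

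**Lemma 9.** $\delta(\varphi_v)\le2D(\varphi_v)+d_v+1$.

*Proof.* For a constant this is trivial. Otherwise, use induction on subformulas $\varphi$. Subscripts $1$ and $2$ refer to the arguments of the last gate. We always have $D\ge D_1+D_2$.

For clean $\varphi$, let $\mu=\min\{\Pr[\varphi=0],\Pr[\varphi=1]\}\le1/2$. We claim that
$$D\ge\delta/2-\mu.\tag{4}$$
For a leaf, both sides are zero. The two arguments of a gate are independent. So at an XOR-type gate we have $\mu\ge\max\{\mu_1,\mu_2\}$, and (4) follows from (4) for the argument of larger formal degree.

At an AND-type gate, let $q$ be the probability that some argument is controlling. Then $q\ge\max\{\mu_1,\mu_2\}$ and $\mu=\min\{q,1-q\}$. Hence $q+\mu=\min\{2q,1\}\ge\mu_1+\mu_2$. By (D), a new leaf is dropped whenever some argument is controlling. Therefore
$$D\ge D_1+D_2+q\ge\delta/2-\mu_1-\mu_2+q\ge\delta/2-\mu.$$

For $\varphi$ with $d\ge1$ foreign leaves, we claim that
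$$D\ge(\delta-d)/2.\tag{5}$$
This holds for a foreign leaf. If neither argument is clean, add their inequalities (5). Otherwise, say that the first argument is clean. If $\delta=\max\{\delta_1,\delta_2\}$, use $D_1\ge(\delta_1-1)/2$ or $D_2\ge(\delta_2-d)/2$.

In the remaining case, the gate is of AND type and $\delta_2\ge1$, so the second argument has a plain leaf. The first argument is controlling with probability at least $\mu_1$. By (D) and (4),
$$D\ge D_1+\mu_1+D_2\ge\delta_1/2+(\delta_2-d)/2.$$
This proves (5). The lemma follows from (4) and (5). ∎

**Lemma 10.** For every $y$, the total number of dropped leaves is at most $F+2k-n_{\rm dbl}$.

*Proof.* We distribute *charges* among the public roots. A double index charges the root of the formula containing its two occurrences. For each dropped occurrence of a plain root $r_i$, the index $i$ charges the root of the formula containing the other occurrence. An index makes at most two charges and never charges the same root twice. We must show that there are at most $F+2k$ charges.

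This is clear if no root is charged twice. Otherwise, let $v$ be the first root that receives two charges, say from $i\ne j$. If $i$ is plain, let $\Psi_i$ be the unreduced formula containing the dropped occurrence responsible for its charge. If $i$ is double, let $\Psi_i$ be empty. Define $\Psi_j$ in the same way. Both differ from $\Phi_v$.

At most $6b\le k$ private roots occur in $\Phi_v,\Psi_i,\Psi_j$, and their indices make at most $2k$ charges. Every root before $v$ receives at most one charge. So it suffices to show that no other index $h$ charges a root $u\ge v$.

Suppose that $h$ does, and define $\Psi_h$ for this charge as above. Since $r_h$ does not occur in $\Phi_v$, we have $u>v$. The formula $\Psi_h$ is empty or differs from $\Phi_v,\Psi_i,\Psi_j$, so it contains neither $r_i$ nor $r_j$. If $r_j$ occurs in $\Psi_i$, then $\Psi_i=\Psi_j$, and the same holds with $i$ and $j$ exchanged. Thus *every occurrence of $r_i,r_j,r_h$ in $\Psi_i,\Psi_j,\Psi_h$ is a dropped leaf*.

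Let $M$ be the set of indices of the other private roots occurring in $\Psi_i,\Psi_j,\Psi_h$. Then $|M|\le3(2b-1)\le k-3$. Set $(x_i,x_j,x_h)=(\alpha,\beta,\gamma)$. For $\ell\in M$, prescribe $r_\ell=y_\ell$ if $\ell$ is plain, and $r_\ell=0$ otherwise. Set the remaining non-padding variables to zero. By (C), this determines $x_M=(x_\ell)_{\ell\in M}$ as a function of $\alpha,\beta,\gamma$, independently of the padding.

Under these prescriptions, the formulas $\Psi_i,\Psi_j,\Psi_h$ agree with their reduced formulas. By (E), they ignore the occurrences of $r_i,r_j,r_h$. None of these three roots occurs in a private formula. Hence $r_i$ and $r_j$ affect other roots and $x_M$ only through $v$, and $r_h$ affects them only through $u$.

Since $u>v$, for each fixed padding the value of $v$ is a function $V(\alpha,\beta)$. Both $x_M$ and the output are determined by $V(\alpha,\beta)$ and $\gamma$.

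*Case 1: $v>r_{n-k}$.* All private roots precede $v$ and $u$, so $x_M$ does not depend on $\alpha,\beta,\gamma$. Choose a padding of weight $k-2-|x_M|$. The output is then $[\alpha+\beta+\gamma\ge2]$, which contradicts (A).

*Case 2: $v<r_{n-k}$.* Now $V$ does not depend on the padding. Put $\gamma=0$. Two of the pairs $(0,0),(1,0),(1,1)$ give the same value of $V$. They give the same $x_M$, and the same output for every padding. The two assignments have different weights, and the smaller is at most $1+|M|<k$. This contradicts (B). ∎

### 4.4 Counting the Gates

*Proof of Theorem 5.* Averaging Lemma 10 over $y$ gives $\sum_vD(\varphi_v)\le F+2k-n_{\rm dbl}$. By Lemmas 8 and 9 and inequality (3),
$$n_{\rm pl}-k\le2(F+2k-n_{\rm dbl})+(L+k)+F.$$
Hence $n_{\rm pl}+n_{\rm dbl}\le3F+L+6k$. There are $n-k$ indices in total, so Lemma 7 yields
$$n-7k\le n_{\rm irr}+7F+L.\tag{6}$$

The circuit has $n+s$ nodes and $2s$ wires, and every non-root has out-degree one. Therefore
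$$\sum_{v\text{ private}}(\deg v-2)+\sum_{v\text{ public}}(\deg v-1)=s-2n+k.\tag{7}$$
A private root has out-degree at least one. Its contribution to the right side of (6) is
$$[\deg v\ne2]\le9(\deg v-2)+10\,[\deg v=1].$$
The contribution of a public root is
$$7+\deg v\le9(\deg v-1)+10\,[\deg v=1]+16\,[\deg v=0].$$
At most $s/b$ roots have out-degree one, and only the output has out-degree zero. Summing these inequalities and using (7), we get
$$n-7k\le9(s-2n+k)+10s/b+16.$$
Equivalently, $(9+10/b)s\ge19n-16k-16$. ∎

## 5 Further Directions

For $k\to\infty$ with $k=o(\log n)$, Theorems 3 and 5 give
$$(19/9-o(1))n\le\operatorname{size}(\mathrm{THR}_n^k)\le(3+o(1))n.$$
Closing this gap remains open. So does the question of whether $3n+o(n)$ gates suffice when $k$ is much larger than $\log n$. Our results do not improve the known bounds for $k=3$ or for majority.
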